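# A Short Proof of the Combinatorial Time Bounds for Generalized Minimum Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wayne gave a combinatorial algorithm for the generalized minimum cost circulation problem with $n$ nodes, $m$ arcs and finite capacities. It finds an $\epsilon$-optimal circulation in $\tilde O(m^2n^2\log(1/\epsilon))$ arithmetic operations. It finds an optimal one in $\tilde O(m^3n^2\log B)$ operations, where $B$ bounds the integers in the input. We give a short, self-contained proof of both bounds. A pigeonhole argument replaces parametric search and the parallel algorithm on which that search runs. No decomposition into cycles and bicycles is needed.

We also recover Wayne's bound for optimizing linear programs with integer data and two variables per inequality.

## 1 Introduction

In a generalized network, flow is multiplied by a gain factor as it crosses an arc. The *generalized minimum cost circulation problem* asks for the cheapest flow that respects the capacities and is conserved at every node. Wayne [15] gave the first polynomial combinatorial algorithm for it, and the first strongly polynomial approximation scheme. His Theorem 8 states the two bounds in our abstract. They are reproved here as Theorem 5.

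The main loop of his algorithm, which extends a method of Wallacher [14], is easy to analyze, and we keep it. Most of the work lies in three supporting tasks, and we simplify each of them.

*Finding the initial scale.* For a bound independent of $B$, the loop must start with an estimate of the optimum. Wayne obtains one from an exact minimum ratio circuit. He computes it by applying Megiddo's parametric search [10] to the parallel algorithm of Cohen and Megiddo [2] for systems with two variables per inequality (2VPI). We instead call the loop's own improvement step with repeatedly squared targets. A count of polynomials shows that $O(m\log m)$ calls suffice, whatever the data.

*Finding an improving circulation.* This requires a certificate that a 2VPI system is infeasible, which Wayne takes from earlier algorithms. Karczmarz [9] observes that producing certificates can complicate those algorithms considerably. We prove what is needed from scratch, using the elimination scheme of Hochbaum and Naor [8] with one change: where they fix a variable, we delete it. Every inequality we generate is then a nonnegative combination of input inequalities, so any contradiction is already a certificate. Some 2VPI routine is unavoidable, because an approximation scheme decides whether a negative cost circulation exists, and this is dual to monotone 2VPI feasibility.

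*Rounding to a vertex.* Wayne detects bicycles and unit-gain cycles with two Bellman-Ford computations. An undirected spanning forest suffices, as in the generalized network simplex method [5].

The counting argument appears to be new as a substitute for parametric search. It is a nonlinear relative of a lemma of Goemans on geometrically decreasing signed sums (see [11] and [4, Lemma 3.5]). Applying the pigeonhole principle to polynomials in doubly exponential numbers goes back at least to Strassen [13]. The test in § 6.1 is a version of the one due to Aspvall and Shiloach [1], which builds on Shostak [12]. Our treatment of it borrows the doubling of variables from [7] and the pattern of the 2-SAT algorithm of Even, Itai and Shamir [6].

Dadush, Koh, Natura, Olver and Végh [3] have since solved the exact problem in strongly polynomial time. They use an interior point method with a much longer analysis. Our subject is Wayne's combinatorial bounds.

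## 2 Preliminaries

Each arc $e=(v,w)$ has a finite capacity $u_e\ge0$, a cost $c_e$ and a gain $\gamma_e>0$. Let $A$ be the $n\times m$ matrix with columns $A_e=\gamma_e\mathbf 1_w-\mathbf 1_v$. A *feasible circulation* is a vector $x$ with
$$Ax=0,\qquad 0\le x\le u .$$
Its *profit* is $p(x)=-cx$, and $p^*\ge0$ denotes the maximum profit. For $0<\epsilon\le1/2$, a feasible circulation is *$\epsilon$-optimal* if $p^*\le(1+\epsilon)p(x)$.

We use only the fact that each column of $A$ has at most two nonzeros, so we allow any such matrix. We remove zero rows, which gives $n\le2m$. Every entry of $A$, $c$ and $u$ is a ratio of integers of absolute value at most $B$. As in [15], we take $B\ge m\ge2$, and $\tilde O$ hides powers of $\log m$. Time is measured in arithmetic operations and comparisons. The lengths of the numbers are treated in § 6.3.

### 2.1 Residual Networks

Let $x$ be feasible. An arc $e$ with $x_e<u_e$ has a *forward copy* with column $A_e$, cost $c_e$ and capacity $u_e-x_e$. An arc with $x_e>0$ has a *backward copy* with column $-A_e$, cost $-c_e$ and capacity $x_e$. These copies are the *residual arcs*. We write $\bar A$, $\bar c$ and $r$ for their columns, costs and capacities.

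If $\bar Ah=0$ and $0\le h\le r$, then *augmenting by $h$* adds the forward flows to $x$ and subtracts the backward ones. This keeps $x$ feasible and adds $-\bar ch$ to its profit.

### 2.2 Vertices

Arc $e$ is *free* if $0<x_e<u_e$. A feasible circulation is a *vertex* if the columns of its free arcs are linearly independent. In particular, $0$ is a vertex. Let $z$ list the costs, the capacities and the nonzeros of $A$, padded with zeros to length $N=4m$.

**Lemma 1.** *The profit of any vertex equals $f(z)/g(z)$ for some multilinear polynomials $f,g$ with coefficients in $\{0,\pm1\}$ and $g(z)\neq0$.*

*Proof.* Let $F$ be the set of free arcs and $U$ the set of saturated arcs. Choose rows $W$ so that $A_{WF}$ is square and nonsingular. Solving $Ax=0$ for $x_F$ gives
$$cx=\sum_{e\in U}u_e\left(c_e-c_FA_{WF}^{-1}A_{We}\right)=\frac1{\det A_{WF}}\sum_{e\in U}u_e\det\begin{pmatrix}A_{WF}&A_{We}\\ c_F&c_e\end{pmatrix}.$$
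Regard the entries of $z$ as separate variables. The numerator and denominator then expand into signed sums of distinct square-free monomials. $\square$

## 3 The Improvement Step

The algorithm maintains a vertex $x$ and changes it only through the procedure in Figure 1. Given a target $\lambda\ge0$, the procedure considers the 2VPI system
$$\pi^T\bar A_a\le\bar c_a+\lambda/r_a\qquad\text{for all residual arcs }a.\tag{1}$$
The weights $1/r_a$ are Wallacher's. A *certificate* for (1) is a vector $h\ge0$ with
$$\bar Ah=0\qquad\text{and}\qquad\bar ch+\lambda\sum_a h_a/r_a<0.$$
In § 6 we find a solution or a certificate in $O(mn^2\log m)$ time. In § 5 we round to a vertex in $O(mn)$ time without losing profit.

```
Improve(λ):
  if (1) has a solution then fail
  scale the certificate h so that max h_a / r_a = 1
  augment x by h, round x to a vertex, and succeed
```
**Figure 1:** The improvement step.

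The next lemma is the argument of [14, 15], stated without circuits.

**Lemma 2.** *If* Improve$(\lambda)$ *succeeds, the profit rises by more than $\lambda$. If it fails, then $p^*-p(x)\le m\lambda$.*

*Proof.* On success we have $0\le h\le r$ and $-\bar ch>\lambda\sum_ah_a/r_a\ge\lambda$.

On failure, let $\pi$ solve (1). An optimal circulation is reached from $x$ by augmenting by some $h\le r$ that uses at most one copy of each arc. Hence
$$0=\pi^T\bar Ah\le\bar ch+\lambda\sum_ah_a/r_a\le p(x)-p^*+m\lambda.\qquad\square$$

## 4 The Scaling Algorithm

Lemma 2 gives fast convergence once $p(x)$ is within a polynomial factor of $p^*$. The procedure Climb in Figure 2 takes us there. Whenever it multiplies the profit by some factor, it next tries for the square of that factor. When an attempt fails, it falls back to the previous target factor.

```
Input: generalized network and precision ε
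Output: an ε-optimal vertex x
  x ← 0
  if Improve(0) fails then return x
  Climb(m)
  λ ← m·p(x)
  while m·λ > ε·p(x) do
    λ ← λ/2
    call Improve(λ) until it fails
  return x

Climb(R):
  loop
    p0 ← p(x)
    if Improve(R·p0) fails then return
    Climb( (p(x)/p0)² )
```
**Figure 2:** The scaling algorithm.

One might expect the number of squarings to depend on $B$. It does not, because every factor achieved is a ratio of vertex profits, and such ratios occur at only a few doubly exponential scales.

**Lemma 3.** *Let each of $q_1,\dots,q_k$ be the ratio of two positive vertex profits. If $q_1\ge2$ and $q_{i+1}\ge q_i^2$ for all $i<k$, then $k=O(m\log m)$.*

*Proof.* Write $q_i=f_i(z)/g_i(z)$, where $f_i$ and $g_i$ are each a product of two polynomials from Lemma 1 and $g_i(z)\ne0$. For $I\subseteq\{1,\dots,k\}$ define
$$T_I=\prod_{i\in I}f_i\prod_{i\notin I}g_i,\qquad\text{so that}\qquad \frac{T_I(z)}{T_\emptyset(z)}=\prod_{i\in I}q_i .$$
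By induction, $q_i\ge2q_1\cdots q_{i-1}$. So any two of the $2^k$ products $\prod_{i\in I}q_i$ differ by a factor of at least 2, and each exceeds the sum of all the smaller ones. Different subfamilies of the $T_I$ therefore have different sums at $z$. These sums are thus $2^{2^k}$ distinct polynomials.

Each sum has degree at most $2k$ in each of the $N$ variables. Its coefficients are integers of absolute value at most $2^k\cdot2^{2kN}$, which leaves at most $2^{3kN}$ choices for each one. Counting such polynomials and taking logarithms gives
$$2^k\le3kN(2k+1)^N .$$
Hence $k=O(N\log N)$. $\square$

**Lemma 4.** Climb$(m)$ *makes $O(m\log m)$ calls to* Improve, *including those in recursive calls. It ends with $p^*-p(x)\le m^2p(x)$.*

*Proof.* The profit is positive at the start, because Improve$(0)$ succeeded. Call the factor by which a successful call multiplies the profit a *jump*. Every jump made during Climb$(R)$, at any depth, exceeds $R$. So all jumps exceed $m$, and there are finitely many. Each invocation of Climb has exactly one failure of its own, so failures outnumber jumps by one. The last failure gives the stated bound by Lemma 2.

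Sort the jumps into classes $[Q,Q^2)$ for $Q=m,m^2,m^4,\dots$. Taking one jump from every second nonempty class gives a sequence as in Lemma 3. Thus $O(m\log m)$ classes are nonempty.

It remains to show that each class has at most six jumps. Let $q$ be the first jump in $[Q,Q^2)$. The call Climb$(q^2)$ that follows makes no jump in this class. It ends with a failure, and at that moment Lemma 2 gives
$$p^*\le(1+mq^2)\,p(x)<Q^6p(x).$$
So at most five later jumps can be as large as $Q$. $\square$

**Theorem 5.** *The scaling algorithm finds an $\epsilon$-optimal circulation in $O(m^2n^2\log m\log(m/\epsilon))$ time. It finds an optimal circulation in $O(m^3n^2\log m\log B)$ time.*

*Proof.* If Improve$(0)$ fails, then $x=0$ is optimal. Otherwise, Lemmas 4 and 2 show that $p^*-p(x)\le m\lambda$ whenever the while condition is tested. So the output is $\epsilon$-optimal.

Just after $\lambda$ is halved, $p^*-p(x)\le2m\lambda$. Each success gains more than $\lambda$, so an iteration makes at most $2m+1$ calls. The profit never falls, so there are at most $\lceil\log_2(m^2/\epsilon)\rceil$ iterations. Including Climb, we make $O(m\log(m/\epsilon))$ calls, each taking $O(mn^2\log m)$ time.

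For the second claim, multiply $f(z)$ and $g(z)$ in Lemma 1 by the product of the denominators in $z$. Every vertex profit becomes a ratio of integers of absolute value at most $D=(2B)^{4m}$. Two distinct positive vertex profits therefore differ by a factor of at least $1+D^{-2}$. The output is a vertex, and $p^*$ is attained at a vertex by Lemma 6 below. So $\epsilon=D^{-2}/2$ gives an optimal circulation. $\square$

## 5 Rounding to a Vertex

Flow on a free arc can move either way, so we may ignore arc directions.

**Lemma 6.** *Given a feasible circulation, we can find a vertex of at least the same profit in $O(mn)$ time.*

*Proof.* Select $n+1$ free arcs, or all of them if there are fewer. View them as an undirected multigraph on the rows of $A$, where a column with fewer than two nonzeros is a loop. Choose a spanning forest and root each tree. For a non-forest arc $e$, put one unit on $e$ and work from the leaves to the root, choosing the unique signed flows on tree arcs that balance every non-root node. Call the result $h^e$. Every solution of $Ah=0$ on the selected arcs is a combination of these vectors.

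If some tree has two non-forest arcs, a nontrivial combination of their two vectors also balances the root. Otherwise each tree has at most one vector $h^e$, and we check whether it balances the root. In $O(n)$ time we thus either find $h\ne0$ on free arcs with $Ah=0$, or learn that the selected columns are independent.

In the second case at most $n$ arcs were selected. They are then all the free arcs, and $x$ is a vertex. In the first case, choose the sign of $h$ so that $ch\le0$, and move along $h$ until an arc stops being free. This can happen at most $m$ times. $\square$

## 6 The 2VPI Subroutine

Consider a system of at most $2m$ inequalities in $\pi_1,\dots,\pi_n$, each containing at most two variables. A *consequence* is a nonnegative combination of these inequalities. We seek either a solution or a consequence $0\le\delta$ with $\delta<0$. For system (1), the multipliers of such a consequence form a certificate.

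### 6.1 Testing a Value

A *literal* is a variable or its negative. An inequality that contains a variable can be written as $\alpha s+\beta t\le\delta$ with literals $s,t$ and $\alpha,\beta>0$. If it contains only one variable, we take $s=t$. We call the rearrangement
$$-t\ge(\alpha s-\delta)/\beta$$
a *step* from $s$ to $-t$. The same inequality also gives a step from $t$ to $-s$. Chaining the steps of a walk from $s$ to $t$ yields a consequence $t\ge\kappa s+\eta$ with $\kappa>0$.

For a system $S$, let $S-v$ consist of the inequalities that do not contain $\pi_v$. To *clamp* a vector to a box is to move each coordinate to the nearest point of its interval.

**Lemma 7.** *Given $S$, $v$ and a number $\xi$, we can find one of the following in $O(mn)$ time:*

1. *a consequence of $S$ that contains no variable other than $\pi_v$ and is false at $\pi_v=\xi$;*
2. *a box, possibly unbounded, such that clamping any solution of $S-v$ to it gives a solution of $S$.*

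*Proof.* Give each literal a label. Initially $\ell(\pi_v)=\xi$ and $\ell(-\pi_v)=-\xi$, and all other labels are $-\infty$. Run $2n$ Bellman-Ford rounds. In each round, every step $t\ge\kappa s+\eta$ raises $\ell(t)$ to $\kappa\ell(s)+\eta$ if that is larger, using the value of $\ell(s)$ from the previous round.

A label raised in round $i$ comes from one set in round $i-1$. Tracing back gives a walk of $i$ steps from $\pm\pi_v$. Each prefix of the walk, ending at $t$ say, gives a consequence $t\ge\phi(\pi_v)$. Here $\phi$ is affine and $\phi(\xi)$ is the label that $t$ received at that point.

If $\ell(t)+\ell(-t)>0$ for some $t$, adding the two corresponding consequences gives outcome 1. Assume this does not happen. Then the intervals $[\ell(\pi_w),-\ell(-\pi_w)]$ form a nonempty box. Moreover, the labels of $\pm\pi_v$ never rose, so every step of a traced walk after the first comes from $S-v$.

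Next, trace the walk of each literal $s$ raised in the last round. It has $2n$ steps, so it visits some literal $t$ twice, first with a label $a$ and then with a larger one. The part before the first visit gives $t\ge\phi(\pi_v)$ with $\phi(\xi)=a$. The part between the visits gives a consequence of $S-v$,
$$t\ge\kappa t+\eta,\qquad\text{where }\kappa a+\eta>a .$$

- If $\kappa\ge1$, the two combine to give $0\ge(\kappa-1)\phi(\pi_v)+\eta$. This is false at $\xi$, so we have outcome 1.
- If $\kappa<1$, every solution $y$ of $S-v$ has $y(t)\ge\eta/(1-\kappa)>a$. Following the walk onward from the first visit gives $y(s)>\ell(s)$.

If the first case never occurs, we return the box. To verify outcome 2, let $y$ solve $S-v$ and let $y'$ be its clamp. Then $y'(t)\ge\ell(t)$ for every literal $t$. An inequality of $S-v$ still holds if none of its literals increased. Any other inequality $\alpha s+\beta t\le\delta$ of $S$ has a literal, say $s$, that increased or is $\pm\pi_v$. Either way, $y'(s)=\ell(s)$ and $s$ was not raised in the last round. That round therefore applied the step from $s$ to $-t$ with the final label of $s$, and
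$$-y'(t)\ge\ell(-t)\ge(\alpha y'(s)-\delta)/\beta .$$
So $y'$ solves $S$. The rounds take $O(mn)$ time and the tracing takes $O(n^2)$. $\square$

### 6.2 Eliminating the Variables

We run Fourier-Motzkin elimination and use Lemma 7 to keep it small. Outcome 1 narrows the range of a variable. Outcome 2 lets us discard the variable altogether.

**Lemma 8.** *In $O(mn^2\log m)$ time we can find a solution of the system or a consequence $0\le\delta$ with $\delta<0$.*

*Proof.* Maintain a subsystem $S$ of the input and a *pool* of consequences of the input. Both start as the whole system. For $v=1,\dots,n$, do the following.

1. For each literal $t$ of a later variable, collect the pool inequalities that contain $\pi_v$ and bound $t$ from above. They bound $t$ by affine functions of $\pi_v$. Compute the lower envelope of these functions. Sort the breakpoints of all the envelopes.
2. Let $J$ be the interval of values of $\pi_v$ allowed by the pool inequalities that contain no other variable. While $J$ contains breakpoints, apply Lemma 7 to $S$, $v$ and a median one.
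   - On outcome 1, add the consequence to the pool. This removes at least half of those breakpoints from $J$.
   - On outcome 2, *discard* $v$. That is, save the box, delete all inequalities containing $\pi_v$ from both $S$ and the pool, and go to the next variable.
3. Each envelope now agrees on $J$ with a single line. *Keep* one such inequality per envelope, together with the tightest upper and lower bounds on $\pi_v$ alone, where these exist. For every two kept inequalities in which $\pi_v$ has opposite signs, add to the pool the combination that cancels $\pi_v$. Then delete from the pool all inequalities containing $\pi_v$.

At the end, every pool inequality has the form $0\le\delta$. If one is false, we return it.

Otherwise, we assign values to the undiscarded variables in reverse order. Throughout this assignment, ignore every inequality that contains a discarded variable. Suppose the pool left by turn $v$ is satisfied. We show how to satisfy the pool at the start of that turn. If $v$ was discarded, there is nothing to do. If not, the combinations from step 3 say that each kept lower bound on $\pi_v$ is at most each kept upper bound. So some value of $\pi_v$ satisfies all the kept inequalities. It lies in $J$, and therefore also satisfies those that were not kept.

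This gives a solution of the final subsystem $S$. Clamping it to the saved boxes, in reverse order, gives a solution of the input.

Each turn keeps $O(n)$ inequalities and forms $O(n^2)$ combinations. Each two-variable inequality enters one envelope, and the envelope of $k$ lines takes $O(k\log k)$ time by sorting slopes. So steps 1 and 3 take $O((m+n^3)\log m)$ time in total. Step 2 makes $O(n\log m)$ tests in total, each taking $O(mn)$ time. We record how each consequence was formed, and one backward pass through these records recovers the multipliers. Since $n\le2m$, the bound follows. $\square$

### 6.3 The Length of the Numbers

The operation counts are now proved. A small amendment also keeps all numbers of polynomial length.

Each two-variable pool inequality comes from a walk, which can also be read backward with its literals negated. Step 3 joins two such walks. To stop their lengths from doubling repeatedly, we make each kept walk simple before combining it.

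Inductively, a kept walk is a single step or the join of two simple walks. In the latter case, let $t$ be the earliest literal of the first walk that lies on the second. Split the whole walk into a prefix, a closed part at $t$, and a suffix. These give
$$t\ge\phi,\qquad t\ge\kappa t+\eta,\qquad\psi\ge t,$$
where $\phi$ is affine in the first literal and $\psi$ in the last. The kept inequality is $\psi\ge\kappa\phi+\eta$. Replace it by $\psi\ge\phi$, whose walk is simple, together with
$$0\ge(\kappa-1)\phi+\eta\quad\text{if }\kappa\ge1,\qquad\qquad(1-\kappa)\psi\ge\eta\quad\text{if }\kappa<1 .$$
The two replacements are consequences, they use no new variable, and together they imply the original. Both join the pool, and those containing $\pi_v$ count as kept. So the proof of Lemma 8 still applies, at an extra cost of $O(n^3)$.

Every two-variable pool inequality now comes from at most $4n$ steps. A one-variable inequality is either built directly from $O(n)$ steps or obtained by passing an earlier bound along a kept walk. A bound is passed on at most $n$ times. Hence all coefficients, breakpoints, labels and multipliers have polynomial length.

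Each of the at most $m$ moves in Lemma 6 adds polynomially many bits to a common denominator of $x$. Finally, $x$ is a vertex between calls to Improve, so by Cramer's rule the lengths do not accumulate from call to call.

## 7 Optimizing 2VPI Linear Programs

We never used the signs of the entries of $A$. Wayne's Theorem 12, with its $\tilde O(m^3n^2\log B)$ bound, therefore follows by linear programming duality.

**Theorem 9.** *Consider $\max\{b^T\pi:A^T\pi\le c\}$ with $m$ inequalities, $n\le2m$ variables, and at most two variables per inequality. Suppose the data are integers of absolute value at most $B$, where $B\ge m\ge2$. In $O(m^2n^3\log m\log B)$ time we can find an optimal solution, or report that the program is infeasible or unbounded.*

*Proof.* Test feasibility by Lemma 8, and suppose the program is feasible. Its dual is $\min\{cx:Ax=b,\ x\ge0\}$. All subdeterminants of $A$ are at most $\Delta=(2B)^n$ in absolute value. So the entries of basic dual solutions are at most $M=nB\Delta$.

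Give every column capacity $M$. For each $v$ with $b_v\ne0$, add a loop with column $-\operatorname{sign}(b_v)\mathbf 1_v$, capacity $|b_v|$ and cost $-3mBM\Delta$. Every vertex of the resulting circulation problem has a common denominator of at most $\Delta$. Vertex profits are thus ratios of integers bounded by $B^{O(n)}$. As in Theorem 5, a precision $\epsilon=B^{-O(n)}$ yields an optimal vertex $x$ in the stated time.

A vertex that leaves an added loop unsaturated forgoes a profit of at least $3mBM$. The original columns contribute between $-mBM$ and $mBM$. So $x$ saturates all added loops exactly when the dual is feasible, and its restriction to the original columns is then dual optimal.

If the dual is infeasible, the program is unbounded. Otherwise, use Lemma 8 to solve $A^T\pi\le c$ with equality wherever $x_e>0$. By complementary slackness, a solution exists and is optimal. $\square$

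## 8 An Open Problem

Lemma 3 removes the dependence on $B$ from the search for the first scale. It does not limit the number of halvings needed afterwards to reach the exact optimum. We do not know whether a variant of Figure 2 can finish in a number of calls polynomial in $m$ alone. Such a variant would be a combinatorial counterpart to [3].
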